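\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\Bil}{\operatorname{Bil}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Almost All Symmetric Bohemian Matrices with Population $-1\pm\ii$\\ Are Determined by Their Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that almost every $m\times m$ complex symmetric matrix with entries $-1\pm\ii$ is determined within that family, up to permutation similarity, by its characteristic polynomial. The family therefore has $(1+o(1))\,2^{m(m+1)/2}/m!$ distinct characteristic polynomials, and almost all of them are stable. The determination result and the corresponding count hold for every population that is an arithmetic progression of even length whose first term and common difference are linearly independent over the rationals. The same proof shows that almost every graph is determined by its spectrum together with the spectrum of its complement. It follows that graphs on $m$ vertices have at least $2^{m^2/4-O(m\log m)}$ different adjacency spectra.
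\end{abstract}

\section{Introduction}

A family of matrices is called \textsl{Bohemian} when the entries come from a fixed finite set, the \textsl{population}. Exhaustive computations on such families usually find far fewer characteristic polynomials than matrices; see for instance~\cite{Chan}. Corless, Labahn, Piponi and Rafiee Sevyeri~\cite{CLPS} call this \textsl{compression}. They raise the questions of how many characteristic polynomials a family has, and which of its matrices are stable. Their first example is the family of complex symmetric matrices with population $-1\pm\ii$. In dimension $6$ its $2^{21}$ matrices have only $4970$ characteristic polynomials, of which $1328$ are stable.

Part of this compression has a simple cause, because a simultaneous permutation of rows and columns preserves the characteristic polynomial. We prove that asymptotically there is no other cause. In dimension $m$ the number of characteristic polynomials of this family is
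\[
 \Bigl(1+O\bigl(e^{-m^{1/4}/10}\bigr)\Bigr)\frac{2^{m(m+1)/2}}{m!},
\]
and the same formula counts the stable ones.

Earlier lower bounds for the number of characteristic polynomials come from special constructions. Abrams, Landau, Pommersheim and Srivastava~\cite{ALPS} give $h^{n^2}$ Hessenberg matrices of dimension $2n+1$, with entries in $\{0,\dots,h\}$, whose characteristic polynomials are distinct; see also M\'erai and Shparlinski~\cite{MS}. In that construction the entries can be read off as digits of the coefficients. The authors of~\cite{ALPS} ask for the true count, including for symmetric matrices.

There is also a close connection to spectral graph theory. Haemers conjectured that almost all graphs are determined by their adjacency spectrum~\cite{vDH,Haemers}. Koval and Kwan~\cite{KK} proved that at least $e^{cm}$ graphs on $m$ vertices are, for some $c>0$. A much studied form of the conjecture uses the \textsl{generalized spectrum}, which consists of the spectra of a graph and of its complement. Following Johnson and Newman~\cite{JN}, Wang and Xu~\cite{WX} reduced this form to a question about rational orthogonal matrices, provided that the graph is \textsl{controllable}. O'Rourke and Touri~\cite{OT} proved that almost all graphs are controllable. Wang~\cite{Wang} showed that a graph is determined by its generalized spectrum if a certain normalized determinant is odd and squarefree. How often such conditions hold is the subject of conjectures by Lvov and Van Werde~\cite{LVW}. Wang and Zhao~\cite{WZ} excluded, for almost all graphs, orthogonal matrices with any fixed denominator greater than one.

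We exclude all denominators at once, and so prove the conjecture for the generalized spectrum. As far as we know, it had not been proved even for a positive proportion of graphs. We do not prove the conjecture for the adjacency spectrum alone.

\section{Organization of the paper}

Section~\ref{sec:questions} describes the families and what their characteristic polynomials record. Section~\ref{sec:symmetry} gives the main theorems and derives them from one statement about random integer matrices, Theorem~\ref{thm:rigid}. That statement is proved in Section~\ref{sec:proof}. The proof uses only textbook results; ideas taken from other papers are credited where they appear.

\section{Some questions about compression}\label{sec:questions}

Fix an even integer $k\ge2$, and complex numbers $\alpha,\beta$ that are linearly independent over $\Q$. Let $\mathcal S_m$ be the family of symmetric $m\times m$ matrices with population
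\begin{equation}\label{eq:population}
 P=\{\alpha+j\beta : 0\le j<k\}.
\end{equation}
The population $-1\pm\ii$ has $k=2$, $\alpha=-1-\ii$ and $\beta=2\ii$. We ask how many characteristic polynomials $\mathcal S_m$ has, and which matrices share one. We also ask how many are \textsl{stable}, meaning that all their roots have negative real part.

Let $\e$ be the vector of ones and $E=\e\e^T$. Each $A\in\mathcal S_m$ is $\beta(G+\tau E)$, where $\tau=\alpha/\beta$ and $G$ is symmetric with entries in $\{0,\dots,k-1\}$. Since $E$ has rank one,
\begin{equation}\label{eq:pencil}
 \det(zI-G-\tau E)=f(z)-\tau g(z),\qquad
 \frac{g(z)}{f(z)}=\sum_{j\ge0}\frac{\e^TG^j\e}{z^{j+1}},
\end{equation}
where $f(z)=\det(zI-G)$ and $g(z)=\e^T\operatorname{adj}(zI-G)\e$ have integer coefficients. Because $\tau\notin\Q$, the characteristic polynomial of $A$ determines both $f$ and $g$. It therefore determines all the numbers $\e^TG^j\e$. For graphs this observation is in~\cite{vDHK}. The question is whether those numbers determine $G$.

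\section{The Effect of Symmetry}\label{sec:symmetry}

Throughout, $m$ is sufficiently large in terms of $k$, and implied constants depend only on $k$.

\subsection{Random Symmetric Integer Matrices}

\begin{theorem}\label{thm:rigid}
Let $k\ge2$ be even. Let $G$ be a symmetric $m\times m$ matrix with any prescribed diagonal in $\{0,\dots,k-1\}^m$, whose entries above the diagonal are independent and uniform in $\{0,\dots,k-1\}$. For large $m$, with probability at least $1-e^{-m^{1/4}/10}$, both of the following hold.
\begin{enumerate}
\item[(a)] The matrix $W=[\e,G\e,\dots,G^{m-1}\e]$ is invertible.
\item[(b)] Every rational orthogonal matrix $Q$ for which $Q\e=\e$ and $Q^TGQ$ is integral is a permutation matrix.
\end{enumerate}
\end{theorem}

Part (a) is controllability, as in~\cite{OT}. Part (b) is the new assertion. The following standard argument~\cite{JN,WX} shows how it is used.

\begin{lemma}\label{lem:walks}
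Suppose that $G$ satisfies (a) and (b). Let $G'$ be a symmetric integer $m\times m$ matrix with $\e^TG'^j\e=\e^TG^j\e$ for $0\le j<2m$. Then $G'=Q^TGQ$ for a permutation matrix $Q$.
\end{lemma}

\begin{proof}
Form $W'$ from $G'$ in the same way as $W$ from $G$. The hypothesis says that $W'^TW'=W^TW$ and $W'^TG'W'=W^TGW$. Thus $W'$ is invertible, $Q=WW'^{-1}$ is rational and orthogonal, and $Q^TGQ=G'$. The first column of $QW'=W$ gives $Q\e=\e$. Now apply (b).
\end{proof}

\subsection{Complex Symmetric Matrices}

There are $5096$ symmetric matrices of dimension $6$ with a two-element population, up to permutation similarity. This is already close to the $4970$ polynomials found in~\cite{CLPS}. We now show that the ratio of the two counts tends to one.

\begin{theorem}\label{thm:main}
Let the population be~\eqref{eq:population}, with $k$ even and $\alpha,\beta$ linearly independent over $\Q$. For large $m$, all but a proportion $e^{-m^{1/4}/10}$ of the matrices in $\mathcal S_m$ are determined within $\mathcal S_m$, up to permutation similarity, by their characteristic polynomials. The number of distinct characteristic polynomials is
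\begin{equation}\label{eq:count}
 \Bigl(1+O\bigl(e^{-m^{1/4}/10}\bigr)\Bigr)\frac{k^{m(m+1)/2}}{m!}.
\end{equation}
If also $\Re\alpha<0$ and $\Re\beta=0$, as for the population $-1\pm\ii$, then all but the same proportion of the matrices are stable, and~\eqref{eq:count} also counts the stable characteristic polynomials.
\end{theorem}

\begin{proof}
Call $A=\alpha E+\beta G$ good if $G$ satisfies (a) and (b). Apply Theorem~\ref{thm:rigid} to each diagonal. It shows that all but a proportion $e^{-m^{1/4}/10}$ of the matrices are good. By~\eqref{eq:pencil} and Lemma~\ref{lem:walks}, a good matrix shares its characteristic polynomial only with its at most $m!$ permuted copies. This proves the first assertion and the lower bound in~\eqref{eq:count}.

For the upper bound we count permutation classes. A permutation that moves $s$ indices moves at least $s(m-2)/2$ unordered pairs. It therefore fixes at most a proportion $k^{-s(m-2)/4}$ of $\mathcal S_m$. There are at most $m^s$ such permutations. By Burnside's lemma the number of classes is at most $(1+O(m^2k^{-m/2}))\,|\mathcal S_m|/m!$.

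Finally suppose that $\Re\alpha<0=\Re\beta$, and let $Aw=\lambda w$ with $\|w\|_2=1$. Taking the real part of $w^*Aw$ gives $\Re\lambda=(\Re\alpha)\,|\e^Tw|^2$. If $\e^Tw=0$, then $w$ is an eigenvector of $G$ and $W^Tw=0$. This is impossible when $A$ is good, so every good matrix is stable.
\end{proof}

\begin{remark}
Some condition on $\alpha/\beta$ is necessary. For the population $\pm1$, similarity by a diagonal sign matrix makes all off-diagonal entries of the first row positive. The number of characteristic polynomials is then at most $O(m2^{-m})$ times the number in~\eqref{eq:count}.
\end{remark}

\subsection{Graphs and Integer Populations}

\begin{theorem}\label{thm:graphs}
For large $m$, all but a proportion $e^{-m^{1/4}/10}$ of the simple graphs on $m$ labelled vertices are determined up to isomorphism by their generalized spectrum.

The simple graphs on $m$ vertices have at least $2^{m^2/4-O(m\log m)}$ distinct adjacency spectra. For fixed even $k$, the symmetric $m\times m$ matrices with population $\{0,\dots,k-1\}$ have at least $k^{m^2/4-O(m\log m)}$ distinct characteristic polynomials.
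\end{theorem}

\begin{proof}
Take $k=2$ and zero diagonal in Theorem~\ref{thm:rigid}. The spectrum of the adjacency matrix $G$ gives $f$. The complement has adjacency matrix $E-I-G$, so its spectrum gives $f+g$, by~\eqref{eq:pencil} with $\tau=-1$. Lemma~\ref{lem:walks} proves the first assertion.

If there are $N$ adjacency spectra, then there are at most $N^2$ generalized spectra. Hence $N^2\ge(1-o(1))\,2^{m(m-1)/2}/m!$. The last assertion follows in the same way from the pair $G$ and $(k-1)E-G$.
\end{proof}

\section{Rational Orthogonal Similarities}\label{sec:proof}

We now prove Theorem~\ref{thm:rigid}. The columns of $Q$ generate a finite $G$-invariant subgroup $X$ of $(\Q/\Z)^m$, and we must show that $X=0$. The main difficulty is that $|X|$ might have enormous prime factors, far too many for a union bound.

For odd primes we pass to the matrix
\[
 M=(k-1)E-2G.
\]
Every odd prime dividing $|X|$ divides the discriminant of $M$, and that leaves only polynomially many. Changing the signs of corresponding rows and columns preserves both the discriminant and the distribution of $M$. Its effect is to replace $\e$ by a random sign vector, which gives fresh randomness after the primes have been listed. The prime $2$ is handled by a count of binary codes. A first moment estimate then shows that $X$ is small, and a small invariant subgroup turns out to have no short nonzero element.

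Put
\[
 L=m^{1/4},\qquad Y=e^{L/2}.
\]
Because $k$ is even, the parities of the entries $G_{ij}$, $i<j$, are independent fair bits, and they are independent of the numbers $\lfloor G_{ij}/2\rfloor$.

A \textsl{character} of an abelian group will mean a homomorphism to $\R/\Z$. Write $s(y)=|\sin\pi y|$. Then
\begin{equation}\label{eq:sine}
 s(y+y')\le s(y)+s(y'),\qquad |\cos\pi y|\le1-\tfrac12s(y)^2\le e^{-s(y)^2/2}.
\end{equation}

\subsection{Eigenvectors over Arbitrary Abelian Groups}

Let $\mathcal A$ be an abelian group and $v\in\mathcal A^m$. Write $H(v)$ for the subgroup generated by $v_1,\dots,v_m$. We call $v$ \textsl{well spread} if $H(v)$ is finite and
\[
 \sum_{j=1}^m s(\theta(v_j))^2\ge m/4\qquad\text{for every nonzero character $\theta$ of $H(v)$.}
\]

For $S\subseteq\{1,\dots,m\}$, let $\omega_S$ be the distribution of $\sum_{j\in S}\gamma_jv_j$. Here the $\gamma_j$ are independent and take the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$. The Fourier transform of $\omega_S$ is
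\[
 F_S(\theta)=\prod_{j\in S}\bigl(1-\tfrac12s(\theta(v_j))^2\bigr).
\]
Put $r_S=\omega_S(0)=\int F_S\,d\theta$, where $d\theta$ is the Haar probability measure on the characters of $\mathcal A$. This number does not increase as $S$ grows. We write $r(v)$ for its value when $S$ contains all the indices. If the $\epsilon_j$ are independent fair bits, Fourier inversion and~\eqref{eq:sine} give
\begin{equation}\label{eq:smallball}
 \Pr\Bigl(\sum_{j\in S}\epsilon_jv_j=t\Bigr)\le r_S\qquad\text{for every }t\in\mathcal A.
\end{equation}

The next two lemmas follow the inverse Littlewood--Offord strategy of Tao and Vu~\cite{TVinverse,TVsimple}, who also use lazy random sums and greedy selection. We need a version that holds in all abelian groups simultaneously.

\begin{lemma}\label{lem:structure}
Suppose that $r(v)\ge e^{-L}$. There is a set $S$ with $|S|\le800L$ such that every $v_j$ with $j\notin S$ lies in
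\[
 B=\{t\in\mathcal A:\omega_S(t)\ge0.995\,r_S\}.
\]
If $|B|\,r_S>0.9$, then $H(v)$ equals the support of $\omega_S$, and $|H(v)|\,r_S\le1/0.98$.
\end{lemma}

\begin{proof}
Define $\delta_S(t)\ge0$ by $\delta_S(t)^2=r_S^{-1}\int s(\theta(t))^2F_S(\theta)\,d\theta$. This function is even, and it is subadditive by~\eqref{eq:sine} and Minkowski's inequality. We have
\[
 \omega_S(t)=r_S\bigl(1-2\delta_S(t)^2\bigr),\qquad
 r_{S\cup\{j\}}=r_S\bigl(1-\tfrac12\delta_S(v_j)^2\bigr)\quad(j\notin S).
\]
In particular $B=\{t:\delta_S(t)\le1/20\}$. Start with $S$ empty, and add an index $j$ whenever $\delta_S(v_j)>1/20$. Each step multiplies $r_S$ by less than $1-1/800$. Since $r_S\ge e^{-L}$, the process stops within $800L$ steps.

Suppose that $|B|\,r_S>0.9$, and write $nB$ for the set of sums of $n$ elements of $B$. On $5B$ we have $\omega_S\ge\frac78r_S$, so $|5B|\le8/(7r_S)<2|B|$. For $t\in4B$, the subsets $B$ and $t+B$ of $5B$ must therefore meet, and so $t\in2B$. Thus $H=2B$ is a subgroup.

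On $H$ we have $\omega_S\ge0.98\,r_S$. Hence $|H|\,r_S\le1/0.98$ and $\omega_S(H)>0.88$. If some $v_j$ with $j\in S$ were outside $H$, conditioning on all the coefficients except $\gamma_j$ would give $\omega_S(H)\le3/4$. So $H$ contains every $v_j$. Since $H\subseteq\operatorname{supp}\omega_S\subseteq H(v)$, these three sets are equal.
\end{proof}

\begin{lemma}\label{lem:spread}
With probability at least $1-e^{-m/20}$, the matrix $G$ has the following property. Let $\mathcal A$ be any abelian group, $x$ an endomorphism of $\mathcal A$, and $c\in\mathcal A$. If $v\in\mathcal A^m$ satisfies $r(v)\ge e^{-L}$ and
\begin{equation}\label{eq:eigen}
 \sum_{j}G_{ij}v_j=xv_i+c\qquad(1\le i\le m),
\end{equation}
then $v$ is well spread and $r(v)\le2/|H(v)|$.
\end{lemma}

\begin{proof}
We give each tuple $(\mathcal A,x,c,v)$ with $r(v)\ge e^{-L}$ a finite description, and take a union bound over the descriptions.

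Choose $S$ by Lemma~\ref{lem:structure}, and put $n=2|S|+1$. Consider the $n$ elements $c$, $v_j$ and $xv_j$, where $j\in S$. Let $\mathcal R\subset\Z^n$ be the set of linear relations among them whose coefficients lie in $[-km,km]$.

There are $e^{o(m)}$ possible pairs $(S,\mathcal R)$. To see this, note that $\mathcal R$ is the intersection of the box $[-km,km]^n$ with the lattice that $\mathcal R$ generates. By Hadamard's inequality, a maximal linearly independent subset of $\mathcal R$ generates a sublattice of index at most $(km\sqrt n)^n$. Each further generator that enlarges the sublattice at least halves this index. So the lattice is generated by $O(n\log m)$ vectors from the box. That gives $\exp(O(L^2\log^2m))$ choices for $\mathcal R$, and there are $\exp(O(L\log m))$ choices for $S$.

The set $\mathcal R$ determines which vectors in $\{-1,0,1\}^S$ represent the same element of $\operatorname{supp}\omega_S$. Name each element by its lexicographically first representative. In terms of these names, $\mathcal R$ determines $r_S$ and $B$. When $|B|\,r_S>0.9$ it also determines the addition table of $H(v)$. The description of the tuple consists of $S$, $\mathcal R$, and the names of the $v_j$ for $j\notin S$.

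Substitute these representatives in~\eqref{eq:eigen} for $i\notin S$. Each equation becomes a relation among our $n$ elements, with coefficients in $[-km,km]$. Whether these equations hold thus depends only on $G$ and the description. Fix one tuple with the given description. Condition on all of $G$ except the parities of the $G_{ij}$ with $i\notin S$ and $j\in S$. Different equations involve disjoint sets of these bits. By~\eqref{eq:smallball}, they all hold with probability at most $r_S^{\,m-|S|}$.

Now fix $(S,\mathcal R)$. If $|B|\,r_S\le0.9$, there are at most $|B|^{m-|S|}$ descriptions. Their total probability is at most $0.9^{\,m-|S|}$.

If $|B|\,r_S>0.9$, write $H=H(v)$. Then $r(v)\le r_S\le2/|H|$, so we need only count the descriptions for which $v$ is not well spread. For a nonzero character $\theta$ and a uniform $t\in H$, the variable $s(\theta(t))^2$ lies in $[0,1]$ and has mean $1/2$. By Hoeffding's inequality, at most a proportion $e^{-m/9}$ of the choices of $(v_j)_{j\notin S}$ have $\sum_{j\notin S}s(\theta(v_j))^2<m/4$. There are at most $|H|\le2e^L$ characters. The total probability in this case is at most
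\[
 2e^Le^{-m/9}\bigl(|H|\,r_S\bigr)^{m-|S|}\le2e^Le^{-m/9}\,0.98^{-m}.
\]
Both totals are less than $e^{-m/12}$. Summing over $(S,\mathcal R)$ finishes the proof.
\end{proof}

\subsection{Large Fields}

The deletion argument in the next proof is adapted from~\cite{TVsimple}. The idea of confining large primes to the divisors of one nonzero integer, and then exposing more randomness, is used by Nguyen and Wood~\cite{NW} for cokernels.

\begin{lemma}\label{lem:large}
With probability $1-O(m^5/Y)$, the matrix $W$ is invertible, and there are no odd prime $p$, element $\mu\in\overline{\F}_p$ and nonzero $v\in\overline{\F}_p^{\,m}$ such that
\[
 Gv=\mu v,\qquad v^Tv=0,\qquad \e^Tv=0,\qquad |\F_p(\mu)|>Y.
\]
\end{lemma}

\begin{proof}
Call an eigenvalue \textsl{large} if it lies in $\mathbb C$, or if it lies in $\overline{\F}_p$ with $p$ odd and generates a field with more than $Y$ elements. Call a nonzero vector \textsl{isotropic} if $v^Tv=0$.

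Suppose that $G$ has the property in Lemma~\ref{lem:spread}. Let $v$ be an eigenvector of $M$ with a large eigenvalue $\mu$. Then~\eqref{eq:eigen} holds with $x=-\mu/2$ and $c=(k-1)\e^Tv/2$. The group $H(v)$ is infinite in characteristic zero. Otherwise it is closed under multiplication by $\mu$, so it is a nonzero vector space over $\F_p(\mu)$. In both cases Lemma~\ref{lem:spread} gives $r(v)\le2/Y$. By~\eqref{eq:smallball},
\begin{equation}\label{eq:fresh}
 \Pr(a^Tv=0)\le2/Y
\end{equation}
if $a$ is an independent uniform sign vector. The same bound holds if the entries of $a$ are independent copies of an off-diagonal entry of $M$. Indeed, after conditioning, each entry of $a$ is a constant minus twice a fair bit.

Outside an event of probability $O(m^2e^{-m/20})$, these statements hold with the same $Y$ for $M$ and all its principal submatrices of orders $m-1$ and $m-2$. Write $M^{(i)}$ for $M$ with row and column $i$ deleted. Write $a_i$ for column $i$ of $M$ without its diagonal entry; it is independent of $M^{(i)}$.

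We use the following fact over any field. Let $V=\ker(M-\mu I)$, and suppose that some vector of $V$ has a nonzero $i$th coordinate. Then row and column $i$ of $M-\mu I$ are combinations of the others, so deleting them preserves the rank. The $\mu$-eigenspace of $M^{(i)}$ therefore has dimension $\dim V-1$. It must be
\[
 V_i=\{w\in V:w_i=0\},
\]
with coordinate $i$ omitted. Row $i$ of the equation $Mw=\mu w$ shows that all of $V_i$ is orthogonal to $a_i$.

\medskip\noindent\textsl{Step 1: the discriminants are nonzero.}
The matrix $M$ is real symmetric, so a repeated complex eigenvalue has $\dim V\ge2$. Then some $a_i$ is orthogonal to a whole nonzero eigenspace of $M^{(i)}$. For each $i$, condition on $M^{(i)}$ and select one eigenvector for each of its eigenvalues. By~\eqref{eq:fresh}, the event has probability $O(m^2/Y)$. The same argument applies to each $M^{(i)}$ in place of $M$. So, with probability $1-O(m^3/Y)$, the characteristic polynomials of $M$ and of all the $M^{(i)}$ have nonzero discriminants.

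\medskip\noindent\textsl{Step 2: a short list of eigenvalues.}
Each of these discriminants is an integer of modulus at most $(2km)^{m^2}$. For each of the matrices, list the pairs $(p,\mu)$ for which $\mu\in\overline{\F}_p$ is a repeated root of its characteristic polynomial. Such a prime divides the discriminant. When the discriminant is nonzero, the list therefore has at most $m^3\log_2(2km)\le m^4$ members.

Every eigenvalue over $\overline{\F}_p$ with an isotropic eigenvector $v$ is on the list. For if $\mu$ were a simple root, the space would be the direct sum of the line through $v$ and the image of $M-\mu I$. By symmetry that image is $v^\perp$, which contains $v$. The same applies to $M^{(i)}$.

\medskip\noindent\textsl{Step 3: a short list of eigenvectors.}
Suppose that a large eigenvalue over $\overline{\F}_p$ has an eigenspace $V$ with more than two isotropic lines. Then either $\dim V\ge3$, or $\dim V=2$ and $v^Tv$ vanishes on $V$. Choose $i$ as above. In both cases $V_i$ contains an isotropic vector, so $(p,\mu)$ is on the list of $M^{(i)}$.

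For each $i$, condition on $M^{(i)}$ and select one eigenvector for each large eigenvalue on its list. The event forces one of these vectors to be orthogonal to $a_i$, for some $i$. By~\eqref{eq:fresh} it has probability $O(m^5/Y)$.

\medskip\noindent\textsl{Step 4: changing signs.}
With probability $1-O(m^5/Y)$, then, $M$ has exactly $m$ complex eigenlines. It also has at most $2m^4$ isotropic eigenlines with large eigenvalues, over all odd primes together. Condition on such an $M$, and let $D$ be an independent uniform diagonal sign matrix.

The corresponding eigenlines of $DMD$ are spanned by the vectors $Dv$, and $\e^TDv=(D\e)^Tv$. By~\eqref{eq:fresh}, the probability that any of them is orthogonal to $\e$ is $O(m^4/Y)$. The off-diagonal entries of $M$ are symmetrically distributed, so $DMD$ has the same distribution as $M$. Thus, with probability $1-O(m^5/Y)$, no eigenline of $M$ of either kind is orthogonal to $\e$.

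Finally, $Gv=\mu v$ and $\e^Tv=0$ imply $Mv=-2\mu v$. This proves the assertion for odd primes. If $W$ were singular, the orthogonal complement of its columns would be a nonzero $G$-invariant space. It would contain a real eigenvector orthogonal to $\e$, which we have just excluded.
\end{proof}

\subsection{The Prime Two}

Write $|u|$ for the number of nonzero coordinates of $u\in\F_2^m$. A subspace $C\subseteq\F_2^m$ is \textsl{doubly even} if $4$ divides $|u|$ for all $u\in C$. Such a space satisfies $C\subseteq C^\perp$, so its dimension is at most $m/2$.

\begin{lemma}\label{lem:two}
The expected number of doubly even subspaces of dimension $d\ge1$ that are invariant under $G$ modulo $2$ is $O(2^{-d})$. Consequently, with probability $1-O(Y^{-1/4})$, every such subspace has at most $Y^{1/4}$ elements.
\end{lemma}

\begin{proof}
Fix a doubly even $C$ of dimension $d$. It is invariant exactly when $y^TGu=0$ for all $u\in C$ and $y\in C^\perp$. Modulo $2$, the matrix $G$ is a fixed diagonal matrix plus a uniformly random alternating form. Extending a basis of $C$ to a basis of $C^\perp$ shows that
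\begin{equation}\label{eq:codeprob}
 \Pr(GC\subseteq C)\le2^{-d(m-2d)-d(d-1)/2}.
\end{equation}

We count the subspaces by choosing a basis one vector at a time. Let $C_j$ be the span of the first $j$ vectors. The next vector lies in $C_j^\perp$ and has $4\mid|u|$. The indicator of the latter condition is $\frac14(1+(-1)^{|u|}+2\Re\,\ii^{|u|})$. Poisson summation gives
\[
 \Bigl|\sum_{u\in C_j^\perp}\ii^{|u|}\Bigr|
 =2^{-j}\Bigl|\sum_{u\in C_j}(1+\ii)^{m-|u|}(1-\ii)^{|u|}\Bigr|\le2^{m/2}.
\]
The sum of $(-1)^{|u|}$ over $C_j^\perp$ vanishes unless $\e\in C_j$. So there are at most $2^{m-j-2}+2^{m/2-1}$ choices if $\e\notin C_j$, and at most $2^{m-j-1}+2^{m/2-1}$ otherwise. Since $j<d\le m/2$, the terms $2^{m/2-1}$ change the product over $j$ by only a bounded factor.

Each $C$ has at least $2^{d^2}/4$ ordered bases. Thus $O(2^{d(m-2)-d(d-1)/2-d^2})$ of the subspaces omit $\e$. By~\eqref{eq:codeprob} they contribute $O(2^{-d})$ to the expectation.

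If $\e\in C$, then $C$ has at least $2^{d(d-1)}/4$ ordered bases beginning with $\e$. There are therefore $O(2^{(d-1)(m-1)-3d(d-1)/2})$ such subspaces. They contribute $O(2^{d-m})$, which is also $O(2^{-d})$.
\end{proof}

\subsection{Groups of Intermediate Size}

For a finite abelian group $H$, let $\Bil(H)$ be the group of bilinear maps $H\times H\to\R/\Z$. Let $\Sk(H)$ be the subgroup on which $\Phi(t,t')=-\Phi(t',t)$, and put $H[2]=\{t\in H:2t=0\}$. The next lemma adapts the Fourier method of Wood~\cite{Wood} to groups whose order grows with $m$.

\begin{lemma}\label{lem:point}
Let $v$ be a fixed well spread vector, and suppose that $H=H(v)$ has order at most $e^L$. For every $y\in H^m$,
\[
 \Pr(Gv=y)\le2\,|\Sk(H)|\,|H|^{-m}.
\]
\end{lemma}

\begin{proof}
Condition on everything except the off-diagonal parities. Fourier inversion bounds the probability by $|H|^{-m}\sum_\xi w(\xi)$. Here $\xi=(\xi_1,\dots,\xi_m)$ runs over the $m$-tuples of characters of $H$, and
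\[
 w(\xi)=\prod_{i<j}\bigl|\cos\pi\bigl(\xi_i(v_j)+\xi_j(v_i)\bigr)\bigr|.
\]
Put $\mathcal E_i=\sum_{j\ne i}s(\xi_i(v_j)+\xi_j(v_i))^2$. By~\eqref{eq:sine}, $w(\xi)\le\exp(-\frac14\sum_i\mathcal E_i)$. The tuples with $\sum_i\mathcal E_i\ge8mL$ therefore contribute at most $e^{-mL}$ to $\sum_\xi w(\xi)$.

Take any other tuple. The set $J=\{i:\mathcal E_i\le80L\}$ omits at most $m/10$ indices. We claim that there is a $\Phi\in\Sk(H)$ with $\xi_i=\Phi(v_i,\cdot)$ for all $i\in J$.

Every nonzero character $\theta$ has $\sum_{i\in J}s(\theta(v_i))^2\ge m/4-m/10>m/7$. Consider the random step that is $0$ with probability $1/2$, and otherwise is $\pm v_i$ with a uniform sign and a uniform $i\in J$. Its nontrivial Fourier coefficients lie in $[0,6/7]$. Put $\ell=\lceil7L\rceil$, so that $(6/7)^\ell\le1/|H|$. By Fourier inversion, $\ell$ steps reach every element with positive probability. So every element of $H$ is a sum of at most $\ell$ terms $\pm v_i$ with $i\in J$.

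Suppose that $\sum_a\sigma_av_{i_a}=0$ is a relation with at most $3\ell$ such terms, where $\sigma_a=\pm1$. The character $\theta=\sum_a\sigma_a\xi_{i_a}$ satisfies
\[
 \theta(v_j)=\sum_a\sigma_a\bigl(\xi_{i_a}(v_j)+\xi_j(v_{i_a})\bigr).
\]
Minkowski's inequality gives
\[
 \sum_js(\theta(v_j))^2\le9\ell^2(80L+1)=O(m^{3/4}).
\]
Since $v$ is well spread, $\theta=0$. We may therefore define $\Phi(\sum\pm v_i,\cdot)=\sum\pm\xi_i$, using sums of at most $\ell$ terms. This is well defined and bilinear.

For $i\in J$, the character $\theta=\Phi(v_i,\cdot)+\Phi(\cdot,v_i)$ has $\sum_js(\theta(v_j))^2\le80L+1+m/10<m/4$. So it is zero. These $v_i$ generate $H$, and hence $\Phi\in\Sk(H)$. The claim is proved.

Set $\xi'_i=\xi_i-\Phi(v_i,\cdot)$ for every $i$. Then $w(\xi')=w(\xi)$, and the support $K$ of $\xi'$ has at most $m/10$ elements. Keeping only the factors with one index in $K$ and one outside gives $w(\xi')\le e^{-|K|m/14}$. The pair $(\Phi,\xi')$ determines $\xi$. Thus
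\[
 \sum_\xi w(\xi)\le e^{-mL}+|\Sk(H)|\bigl(1+|H|e^{-m/14}\bigr)^m\le2\,|\Sk(H)|.\qedhere
\]
\end{proof}

Call $v\in H^m$ \textsl{null} if $\sum_jv_j=0$ and $\sum_j\Phi(v_j,v_j)=0$ for every $\Phi\in\Bil(H)$.

\begin{lemma}\label{lem:middle}
With probability at least $1-Y^{-1/2+o(1)}$, there is no triple $(H,x,v)$ with all the following properties: $H$ is an abelian group with $Y<|H|\le Y^2$ and $|H[2]|\le Y^{1/4}$; $x$ is an endomorphism of $H$; and $v$ is a well spread null vector with $H(v)=H$ and $Gv=xv$.
\end{lemma}

\begin{proof}
Fix $H$. Let $\mathcal F$ be the group of functions $q(t)=\Phi(t,t)+\theta(t)$, where $\Phi\in\Bil(H)$ and $\theta$ is a character. A vector is null exactly when $\sum_jq(v_j)=0$ for all $q\in\mathcal F$.

The polarization $q(t+t')-q(t)-q(t')$ equals $\Phi(t,t')+\Phi(t',t)$. It vanishes exactly when $q$ is a character. Therefore
\[
 |\mathcal F|=|H|\,|\Bil(H)|/|\Sk(H)|.
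\]
Since $H$ has at most $\log_2|H|$ cyclic factors, $|\mathcal F|\le e^{O(L^2)}$.

For $q\ne0$, the mean of $e^{2\pi\ii q(t)}$ over $H$ has modulus at most $2^{-1/2}$. Indeed, the mean is zero if $q$ is a character. Otherwise, expanding its squared modulus bounds it by the reciprocal of the index of the radical of the polarization, and that index is at least $2$. By orthogonality, the proportion of null vectors in $H^m$ is
\[
 \frac1{|\mathcal F|}\sum_{q\in\mathcal F}\Bigl(\frac1{|H|}\sum_{t\in H}e^{2\pi\ii q(t)}\Bigr)^m
 \le\frac1{|\mathcal F|}+2^{-m/2}\le\frac2{|\mathcal F|}.
\]

Write $H=\bigoplus_a\Z/h_a\Z$ and $\Delta=\prod_{a<b}\gcd(h_a,h_b)$. Then $|\Bil(H)|=|H|\Delta^2$ and $|\Sk(H)|=|H[2]|\Delta$. By Lemma~\ref{lem:point}, the expected number of pairs $(x,v)$ is at most
\[
 4\,|\End H|\,\frac{|\Sk(H)|}{|\mathcal F|}=4\,|\End H|\,\frac{|H[2]|^2}{|H|^2}.
\]
The group $\Aut H$ acts freely on these pairs, because $v$ generates $H$. The probability that a pair exists is thus at most this expectation divided by $|\Aut H|$.

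Let $n$ be the number of different prime powers in the primary cyclic decomposition of $H$. Modulo its radical, $\End H$ is a product of $n$ matrix algebras over finite fields. At least a quarter of each is invertible, so $|\End H|/|\Aut H|\le4^n$. This is $|H|^{o(1)}$, because $n!\le|H|$. The number of abelian groups of order $N$ is also $N^{o(1)}$. Summing over $H$ gives a total probability of at most
\[
 Y^{1/2}\sum_{N>Y}N^{-2+o(1)}=Y^{-1/2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Removing the Denominators}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Assume that $G$ has the properties in Lemmas~\ref{lem:spread}, \ref{lem:large}, \ref{lem:two} and~\ref{lem:middle}. They fail with total probability $O(Y^{-1/4})=O(e^{-L/8})$, which is less than $e^{-L/10}$ for large $m$. Part (a) is in Lemma~\ref{lem:large}.

Let $Q$ be as in (b), and put $\Lambda=Q\Z^m$. This lattice is $G$-invariant, it contains $\e$, and all its inner products are integers. The finite group
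\[
 X=(\Lambda+\Z^m)/\Z^m
\]
is a $\Z[z]$-module, with $z$ acting as $G$. We always represent its elements by vectors of $\Lambda$.

\medskip\noindent\textsl{The composition factors are small.}
For a prime $p$, the map $u\mapsto pu\bmod p$ identifies the elements of $X$ killed by $p$ with a $G$-invariant subspace $C_p\subseteq\F_p^m$. For two such elements $u,u'$, we have $(pu)^T(pu')\in p^2\Z$ and $\e^T(pu)\in p\Z$. So $C_p$ is orthogonal to itself and to $\e$.

The squared length of an integer vector is congruent modulo $4$ to the number of its odd coordinates. Hence $C_2$ is doubly even, and Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:twotorsion}
 |X[2]|\le Y^{1/4}.
\end{equation}

A simple submodule of odd order is a subspace of some $C_p$ on which $G$ has an irreducible characteristic polynomial. Its span over $\overline{\F}_p$ contains an eigenvector $v$ with $v^Tv=\e^Tv=0$. The eigenvalue generates a field of the same order as the submodule. By Lemma~\ref{lem:large}, that order is at most $Y$. Together with~\eqref{eq:twotorsion}, this bounds the order of every simple submodule by $Y$.

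A finite $\Z[z]$-module is the direct sum of its primary components, so each composition factor is isomorphic to a simple submodule. Thus every composition factor of $X$ has order at most $Y$.

\medskip\noindent\textsl{Submodules give null vectors.}
Let $X_0$ be a submodule of order at most $Y^2=e^L$, and let $H$ be its character group. Define $v_j\in H$ by $v_j(u)=u_j\bmod1$. Define $x\in\End H$ by $(xh)(u)=h(Gu)$. The characters of $H$ are the evaluations at elements of $X_0$, so $H(v)=H$. Also $Gv=xv$. The zero character alone shows that $r(v)\ge1/|H|\ge e^{-L}$. By Lemma~\ref{lem:spread}, $v$ is well spread, which means that
\begin{equation}\label{eq:long}
 \sum_j\sin^2\pi u_j\ge m/4\qquad\text{for every nonzero }u\in X_0.
\end{equation}

The vector $v$ is also null. We have $\sum_jv_j=0$ because $\e^Tu\in\Z$ for $u\in\Lambda$. Write $X_0$ as a direct sum of cyclic groups, with generators $u^{(a)}\in\Lambda$ of orders $h_a$. Then $H$ is identified with $\bigoplus_a\Z/h_a\Z$, and $v_j$ has coordinates $h_au^{(a)}_j$. The group $\Bil(H)$ is generated by the forms $\Phi_{ab}(t,t')=t_at'_b/\gcd(h_a,h_b)$. For each of them,
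\[
 \sum_j\Phi_{ab}(v_j,v_j)=\frac{h_ah_b}{\gcd(h_a,h_b)}\,(u^{(a)})^Tu^{(b)}=0\quad\text{in }\R/\Z.
\]

\medskip\noindent\textsl{The module is zero.}
Suppose that $|X|>Y$. Each step of a composition series multiplies the order by at most $Y$, so some submodule has $Y<|X_0|\le Y^2$. Its character group has $|H[2]|=|X_0[2]|\le Y^{1/4}$, by~\eqref{eq:twotorsion}. The triple $(H,x,v)$ just constructed contradicts Lemma~\ref{lem:middle}.

Therefore $|X|\le Y$, and~\eqref{eq:long} applies with $X_0=X$. Each column $u$ of $Q$ is a unit vector, so $\sum_j\sin^2\pi u_j\le\pi^2<m/4$. It follows that $u\in\Z^m$. Thus $Q$ is an integral orthogonal matrix, that is, a signed permutation matrix. Since $Q\e=\e$, all the signs are positive.
\end{proof}

\section{Concluding remarks}

For the families of Theorem~\ref{thm:main}, replacing matrices by their characteristic polynomials reduces the number of cases by a factor asymptotic to $m!$. The same saving is available by generating one matrix from each permutation class. Small dimensions give a poor impression of stability: only $1328$ of the $4970$ polynomials for the population $-1\pm\ii$ are stable at $m=6$, but the proportion tends to one.

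The error term is probably not sharp. Switching constructions give an exponentially small proportion of graphs that are not determined by their generalized spectrum~\cite{HS}, and we expect the true exceptional proportion to be exponentially small as well. We have made no attempt to control the dimension from which our estimates apply.

Several restrictions remain. Lemma~\ref{lem:two} needs the entries of $G$ to be uniform modulo $2$, so the three-element population $\{-1,-1\pm\ii\}$ is not covered. When $\alpha/\beta$ is rational, the characteristic polynomial need not determine both polynomials in~\eqref{eq:pencil}, and cospectral matrices need not be related by a rational orthogonal matrix. This is why Theorem~\ref{thm:graphs} gives only about the square root of the number of adjacency spectra that Haemers' conjecture predicts. Finally, the orthogonality of $Q$ comes from symmetry. Counting the characteristic polynomials of the upper Hessenberg families in~\cite{CLPS} will need a different argument.

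\end{document}
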